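# THE RADIUS OF LOWER SEMICONTINUITY FOR ABSTRACT INEQUALITY SYSTEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a solution $x_0$ of the abstract inequality system $F\ge_K0$ survives all uniformly small perturbations whose Lipschitz constants stay below some positive threshold. Here $F$ is a $C^1$ map between Banach spaces, and $K$ is a convex cone which is closed or, more generally, has a nonempty strong recession cone. If $\overline K$ has nonempty relative interior, or if one of the two spaces has an unconditional basis, this happens exactly when the linearized system is surjective modulo a finite-dimensional subspace and a reduced system of finitely many equations is topologically essential. In separable Hilbert spaces we compute the best threshold. When positive, it is either an essential surjection modulus or a singular value of the equality part of $F'(x_0)$, and a topological condition decides which. For equations in arbitrary Banach spaces, an isolated zero persists under all perturbations of small Lipschitz norm if and only if the derivative is Fredholm and the Lyapunov–Schmidt map is homotopically nontrivial.

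**Key words.** abstract inequality, lower semicontinuity, Robinson condition, radius theorem, essential map

**AMS subject classifications.** 90C31, 90C48, 49K40, 47J07

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $F$ be a $C^1$ map from an open set $\Omega\subseteq X$ into $Y$, and let $K\subseteq Y$ be a convex cone, which need not be closed or contain the origin. We study the system

$$F(x)\ge_K0,\tag{1.1}$$

that is, $F(x)\in K$, together with its perturbations

$$F(x)+E(x)\ge_K0.\tag{1.2}$$

This format covers operator equations, finite and infinite systems of weak or strict inequalities, and pointwise constraints in function spaces. Write $\mathcal S(E)$ for the solution set of (1.2), and fix a solution $x_0$ of (1.1). The map $\mathcal S$ is *lower semicontinuous* at $(0,x_0)$ if $\mathrm d(x_0,\mathcal S(E))\to0$ as $E\to0$.

Li and Ng [10] gave sufficient conditions for this property, for nonaffine $C^2$ data on a reflexive space, in terms of the convex process $T_{x_0}=F'(x_0)-\overline K$. In their estimates [10, Theorems 4.3 and 4.10], the derivatives of $E$ only have to stay below fixed thresholds while the values of $E$ tend to zero. We take this as the model for stability. Let $\operatorname{rad}(x_0)$ be the supremum of those $\ell$ for which $\mathcal S$ is lower semicontinuous at $(0,x_0)$ on the $\ell$-Lipschitz maps with the uniform norm. We ask when this radius is positive and what its value is. Three lines of earlier work bear on these questions.

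- *Regularity conditions.* Robinson's condition $0\in\operatorname{int}(F(x_0)+F'(x_0)X-\overline K)$ is the classical sufficient condition for stability [13]. For linear semi-infinite systems, regularity is also necessary for lower semicontinuity [8]. The equation $x^3=0$ shows that this fails for nonlinear systems.
- *Topological conditions.* Solvability of Fredholm equations can be deduced from the homotopy class of a finite-dimensional map [2, 12]. In finite dimensions, solvability under continuous perturbations is an extension problem for maps into spheres [6]. Solvability under compact or set-contractive perturbations is studied in [7, 16], and recent higher-order sufficient conditions appear in [14].
- *Radius theorems.* The Eckart–Young theorem has been extended to surjectivity of convex processes [9] and to metric regularity [5]. Estimates for subregularity are given in [4]. These results measure the distance to loss of regularity, which can be much smaller than the distance to loss of the solution.

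The known conditions leave open whether a solution can be stable when its linearization degenerates in infinitely many directions. Our main purpose is to rule this out and so obtain a full characterization. Say that $x_0$ has *finite defect* if $F'(x_0)X-\overline K+V=Y$ for some finite-dimensional subspace $V$. Under the standing assumption (2.1), which allows every closed cone, we prove the following.

- *Characterization (Theorem 4.3).* Suppose that $\overline K$ has nonempty relative interior, or that $X$ or $Y$ has an unconditional basis. Then $\operatorname{rad}(x_0)>0$ if and only if $x_0$ has finite defect and the reduced system is essential. For equations this covers all Banach spaces.
- *Exact radius (Theorems 4.6 and 4.7).* In separable Hilbert spaces, a positive radius is either the essential surjection modulus of $T_{x_0}$ or a singular value of the equality part of $F'(x_0)$. Under Robinson's condition it is the former. In general the index of the singular value is determined topologically, and it need not be the smallest positive one.
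- *Norm topologies (Corollaries 4.4 and 4.5).* We classify, in all Banach spaces, the isolated zeros of equations at which $\mathcal S$ is lower semicontinuous in the Lipschitz norm. In separable Hilbert spaces, lower semicontinuity in the $C^1$ norm forces $x_0$ to be a limit of solutions of $F(x)\in\overline K$ with finite defect.

The sufficiency proofs combine two classical tools, the Lyusternik–Graves iteration and finite-dimensional topology. The main work lies in section 3, where we construct perturbations that destroy solutions. The first construction adapts the fixed-point-free Lipschitz maps of Lin and Sternfeld [11]; see also [1]. The other two erase the tails of coordinate sequences, and they apply to cones with empty relative interior. Section 4 contains the main theorems and examples.

## 2. Preliminaries

The following assumption is in force throughout:

$$\begin{cases}X,Y\text{ are real Banach spaces, } K\text{ is a convex cone, and } C:=\overline K,\\ \operatorname{srec}K:=\{v\in Y: v+C\subseteq K\}\ne\emptyset,\\ F\in C^1(\Omega,Y),\quad F(x_0)\in K,\quad A:=F'(x_0).\end{cases}\tag{2.1}$$

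The strong recession cone $\operatorname{srec}K$ is taken from [10]. It is nonempty if $K$ is closed or $Y$ is finite-dimensional.

We write $\mathbb B_r$ for the open ball of radius $r$ about $x_0$, always taken inside $\Omega$, and $\overline{\mathbb B}_Z$ for the closed unit ball of a space $Z$. The uniform norm and the Lipschitz constant of $E$ are $\|E\|_\infty$ and $\operatorname{Lip}E$. Put $S:=F^{-1}(C)$ and $C^-:=\{\lambda\in Y^*:\lambda\le0\text{ on }C\}$. The relative interior $\operatorname{ri}C$ is taken in the closed linear span of $C$.

**Definition 2.1.** *Let $\mathcal E_\ell$ be the set of bounded maps $E:X\to Y$ with $\operatorname{Lip}E\le\ell$, with the uniform metric. Put*

$$\operatorname{rad}(x_0):=\sup\{\ell\ge0:\ \mathcal S:\mathcal E_\ell\rightrightarrows X\text{ is lower semicontinuous at }(0,x_0)\},$$

*where $\sup\emptyset:=0$. We call $x_0$ stable if $\operatorname{rad}(x_0)>0$.*

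If $v\in\operatorname{srec}K$ and $t>0$, then $tv+C\subseteq K\subseteq C$. Subtracting the small constant $tv$ from $E$ does not change $\operatorname{Lip}E$. Hence $K$ and $C$ give the same lower semicontinuity properties, and **in the proofs we take $K=C$.**

**Lemma 2.2.** *Let $r>0$ and $\ell\ge0$. Suppose that for every $\delta>0$ there is $E:\mathbb B_r\to Y$ with $\|E\|_\infty\le\delta$, $\operatorname{Lip}E\le\ell+\delta$, and $F(x)+E(x)\notin C$ for all $x\in\mathbb B_r$. Then $\operatorname{rad}(x_0)\le\ell$.*

*Proof.* Multiply $E$ by a cutoff that equals $1$ on $\mathbb B_{r/2}$ and $0$ outside $\mathbb B_{3r/4}$. This adds at most $4\delta/r$ to the Lipschitz constant and leaves no solution in $\mathbb B_{r/2}$. ∎

For a finite-dimensional subspace $V\subseteq Y$, define

$$\sigma_V(x):=\sup_{\beta>0}\ \inf\{\|F'(x)^*\lambda\|+\beta\|\lambda|_V\|:\lambda\in C^-,\ \|\lambda\|=1\},\qquad\sigma_e(x):=\sup_V\sigma_V(x),$$

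with $\inf\emptyset:=+\infty$. We call $\sigma_e$ the *essential surjection modulus*, and we omit the argument when $x=x_0$. Clearly $\sigma_e(x)\le\sigma_e+\|F'(x)-A\|$. If $\sigma_V<\infty$, there are unit functionals $\lambda_n\in C^-$ with

$$\lambda_n|_V\to0,\qquad\limsup_n\|A^*\lambda_n\|\le\sigma_V.\tag{2.2}$$

When $Y$ is a separable Hilbert space, we identify $Y^*$ with $Y$. A diagonal choice along increasing subspaces with dense union then gives

$$\sigma_e(x)=\inf\Big\{\liminf_n\|F'(x)^*\lambda_n\|:\lambda_n\in C^-,\ \|\lambda_n\|=1,\ \lambda_n\rightharpoonup0\Big\}.\tag{2.3}$$

**Lemma 2.3.** *One has $\sigma_V>0$ if and only if $AX-C+V=Y$. Thus a point $x$ has finite defect if and only if $\sigma_e(x)>0$.*

*Proof.* By separation, the inequality $\|A^*\lambda\|+\beta\|\lambda|_V\|\ge a$ holds for all unit $\lambda\in C^-$ if and only if

$$a\overline{\mathbb B}_Y\subseteq\operatorname{cl}\big(A\overline{\mathbb B}_X+\beta\overline{\mathbb B}_V+C\big).\tag{2.4}$$

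The equality $AX-C+V=Y$ is equivalent to $AX+C+V=Y$. If it holds, the right side of (2.4) is closed, convex and absorbing, so it is a neighborhood of $0$ by Baire's theorem. Conversely, (2.4) with $a>0$ gives the equality by the series argument of the open mapping theorem, since $C$ is closed. ∎

The next lemma is the Lyusternik–Graves iteration modulo $V$, with continuous choices as in [3].

**Lemma 2.4.** *Let $0\le\ell<\sigma_V$. There are $\kappa,\rho>0$ and continuous maps $z(x,E)\in\Omega$ and $u(x,E)\in V$, defined for $x\in\mathbb B_\rho$ and $E\in\mathcal E_\ell$ with $\kappa\|E\|_\infty<\rho$, such that*

$$(F+E)(z)\in F(x)+u+C,\qquad\max\{\|z-x\|,\|u\|\}\le\kappa\|E\|_\infty.$$

*Proof.* Choose $a>\ell$ and $\beta\ge1$ satisfying (2.4). Choose $\eta>0$ with $q:=\eta+(\ell+\eta)/a<1$, and $\rho$ with $\|F'-A\|\le\eta$ on $\mathbb B_{2\rho}$. For each unit vector $y$ there is $(d,w,c)\in X\times V\times C$ with

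$$\|d\|\le1/a,\qquad\|w\|\le\beta/a,\qquad\|y+Ad-w-c\|<\eta.$$

These conditions are convex in $(d,w,c)$ and open in $y$. A partition of unity therefore gives continuous bounded choices $d(y),w(y),c(y)$ on the unit sphere. Extend them to $Y$ by positive homogeneity.

Put $G:=F+E$, $z_0:=x$, $y_0:=E(x)$, and

$$z_{n+1}:=z_n+d(y_n),\qquad y_{n+1}:=y_n+G(z_{n+1})-G(z_n)-w(y_n)-c(y_n).$$

Let $\kappa:=\beta/(a(1-q))$. Induction gives $z_n\in\mathbb B_{2\rho}$, $\|y_n\|\le q^n\|E\|_\infty$, and

$$G(z_n)=F(x)+\sum_{j<n}\big(w(y_j)+c(y_j)\big)+y_n.$$

Take $z:=\lim z_n$ and $u:=\sum_jw(y_j)$. The iterates are continuous in $(x,E)$ and converge uniformly. ∎

We now define the reduced systems. A *pair* $(P,v)$ consists of a bounded finite-rank projection $P$ of $Y$ that vanishes on $C$, and a vector $v\in C$. It splits $F(x)\in C$ into the finitely many equations $PF(x)=0$ and the constraint $(I-P)F(x)\in C$. We tighten the constraint by setting

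$$M_t:=\{x\in\Omega:(I-P)F(x)-tv\in C\},\qquad t>0.$$

These sets grow as $t$ decreases.

**Definition 2.5.** *The pair $(P,v)$ is essential if for every small $r>0$ there is $t>0$ such that each continuous $g:\mathbb B_r\to PY$ with $\|g-PF\|_\infty\le t$ has a zero in $M_t$. The pair is a reduction if*

$$PA=0\quad\text{and}\quad AX-C+PY+\mathbb Rv=Y.$$

Essentiality is a purely topological condition: for each small $r$, zero is a stable value of $PF$ on some $M_t\cap\mathbb B_r$. For a Fredholm equation and a reduction, $PF|_{M_t}$ is the usual Lyapunov–Schmidt map.

**Lemma 2.6.** *If $x_0$ has finite defect, then a reduction exists.*

*Proof.* Let $AX-C+V=Y$ with $\dim V<\infty$. The space $C-C$ is complete under the norm $\inf\{\|c\|+\|c'\|:y=c-c',\ c,c'\in C\}$. Hence $N:=AX+C-C$ is the range of a bounded operator on a Banach space. It has finite codimension, so it is closed.

Let $P$ be a projection with kernel $N$. Write the vectors of a basis of $(I-P)V$ as $w_i=Ad_i+c_i-c_i'$ with $c_i,c_i'\in C$, and put $v:=\sum_i(c_i+c_i')$. Then $\pm w_i\in AX+v-C$. Thus the convex cone $AX-C+PY+\mathbb Rv$ contains $V$, and so it equals $Y$. ∎

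## 3. Perturbations that destroy solutions

This section gives upper bounds for the radius that depend only on the linearization.

### 3.1. Cones with nonempty relative interior

The following is a version of the construction in [11]. Its useful feature here is that the map takes values in $Y$ but depends only on prescribed functionals.

**Lemma 3.1.** *There is an absolute constant $c_0$ with the following property. Let $y_j\in Y$ and $\lambda_j\in Y^*$, $j\ge1$, satisfy*

$$\|\lambda_j\|=\lambda_j(y_j)=1,\qquad\|y_j\|\le2,\qquad\lambda_j(y_i)=0\quad(i<j),\tag{3.1}$$

*and put $Jy:=(\lambda_j(y))_j\in l^\infty$. Then there is a $c_0$-Lipschitz map $b:l^\infty\to\operatorname{span}\{y_j\}$ such that $\|b\|_\infty\le2$, $b(u)=0$ for $\|u\|\ge3$, and $Jb(u)\ne u$ for every $u$.*

*Proof.* Let $y(t)$ be the piecewise linear path with $y(t)=0$ for $t\le0$ and $y(j)=y_j$ for $j\ge1$. It is $4$-Lipschitz. Put $\Gamma_i:=Jy([i,i+1])$ for $i\ge0$, and $\Gamma:=\bigcup_i\Gamma_i$.

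Let $i\ge1$ and $0\le s\le1$. Coordinate $i+1$ of $Jy(i+s)$ equals $s$, and coordinate $i$ is at least $1-3s$. One of the two is at least $1/4$, and both vanish at $Jy(t)$ for $t\le i-1$. Therefore

$$\mathrm d(aJy(t),\Gamma_i)\ge\tfrac14\qquad(i\ge1,\ t\le i-1,\ a\in\mathbb R).\tag{3.2}$$

Put $\alpha_i(u):=\max\{0,\frac18-\mathrm d(u,\Gamma_i)\}$, and call $i$ *active* at $u$ if $\alpha_i(u)>0$. By (3.2), any two active indices differ by at most $1$. Let $h(u):=32\,\mathrm d(u,\Gamma)$. On $\{h<3\}$ we have $\sum_i\alpha_i>1/32$, and there we set

$$p:=\frac{\sum_ii\alpha_i}{\sum_i\alpha_i}.$$

Near a point where $k$ is active, $p=k+(\alpha_{k+1}-\alpha_{k-1})/(\alpha_{k-1}+\alpha_k+\alpha_{k+1})$, with $\alpha_{-1}:=0$. So $p$ is locally Lipschitz with an absolute constant. Define

$$b:=\begin{cases}y(p+2-3h)&\text{if }h\le1,\\(2-h)\,y(p-1)&\text{if }1\le h\le2,\\0&\text{if }h\ge2.\end{cases}$$

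This map is locally, hence globally, Lipschitz with an absolute constant. It has the stated bound and support.

Suppose that $Jb(u)=u$. If $h(u)\ge2$, then $u=0\in\Gamma$, which is absurd. So there is a largest active index $k$, and $k-1\le p\le k$.

If $h\le1$, then $u\in\Gamma$. Hence $h=0$ and $u=Jy(p+2)$. This makes the index $\lfloor p+2\rfloor>k$ active, a contradiction.

If $1<h<2$, then $u$ is a multiple of $Jy(p-1)$. For $k\ge1$, (3.2) contradicts the activity of $k$. For $k=0$ we get $u=0$, and so $h=0$, again a contradiction. ∎

**Proposition 3.2.** *If $\operatorname{ri}C\ne\emptyset$, then $\operatorname{rad}(x_0)\le c_0\sigma_e$.*

*Proof.* Let $\ell>\sigma_e$, let $L$ be the closed span of $C$, and let $v+\varepsilon\overline{\mathbb B}_L\subseteq C$. Every $\lambda\in C^-$ satisfies $\varepsilon\|\lambda|_L\|\le-\lambda(v)$.

Given a finite-dimensional $V$, apply (2.2) to $V+\mathbb Rv$. The resulting functionals tend to zero in norm on $L$ and on $V$, hence on $L+V$. By the Hahn–Banach theorem, their distance to $(L+V)^\perp$ tends to zero. So there is a unit $\lambda\in(L+V)^\perp$ with $\|A^*\lambda\|<\ell$.

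Taking $V=\operatorname{span}\{y_i:i<j\}$ at step $j$, we obtain a system (3.1) with

$$JC=\{0\},\qquad\|JA\|\le\ell.\tag{3.3}$$

For $\delta>0$ put $E:=-\delta\,b(JF/\delta)$. If $F(x)+E(x)\in C$, then $u:=JF(x)/\delta$ satisfies $Jb(u)=u$, which is impossible. On $\mathbb B_r$ we have $\|E\|_\infty\le2\delta$ and $\operatorname{Lip}E\le c_0\sup_{\mathbb B_r}\|JF'\|$. Apply Lemma 2.2, and then let $r\to0$ and $\ell\to\sigma_e$. ∎

### 3.2. Spaces with an unconditional basis

**Proposition 3.3.** *If $X$ or $Y$ has an unconditional basis and $\sigma_e=0$, then $\operatorname{rad}(x_0)=0$.*

*Proof.* Let $Z$ be the space with the basis $(e_n)$. After renorming, we may assume that the basis is $1$-unconditional. For $z=\sum z_ne_n$, put

$$\varrho_n(z):=\Big\|\sum_{j\ge n}z_je_j\Big\|,\qquad w_n(z):=\min\{1,\max\{0,2-2\varrho_n(z)\}\},\qquad\tau(z):=\sum_nw_n(z)z_ne_n.$$

Let $n(z)$ be the first index with $\varrho_n(z)<1$. Then $w_n(z)=0$ for $n<n(z)$, so $\|\tau(z)\|\le1$. If $n(z)\le n(z')$, then

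$$\tau(z)-\tau(z')=\sum_nw_n(z')(z_n-z_n')e_n+\sum_{n\ge n(z)}\big(w_n(z)-w_n(z')\big)z_ne_n,$$

and this has norm at most $3\|z-z'\|$. Also $w_n(z)=1$ for all large $n$. Hence $\theta(z):=z-\delta\tau(z/\delta)$ is $4$-Lipschitz, moves points by at most $\delta$, and has finitely supported values.

Let $f(x):=F(x)-A(x-x_0)$ and $0<\omega<1$. Choose $r$ so that $f$ is $\omega$-Lipschitz on $\mathbb B_{3r}$, and let $0<\delta<r$. On $\mathbb B_r$, put $\tilde f:=f\circ\theta$ if $Z=X$, and $\tilde f:=\theta\circ f$ if $Z=Y$. Then $\|\tilde f-f\|_\infty\le\delta$ and $\operatorname{Lip}\tilde f\le4\omega$. Moreover, $\tilde f(\mathbb B_r)$ lies in a countable union of compact sets $Q_n$.

Let $D:=\operatorname{cl}(C+rA\overline{\mathbb B}_X)$. We claim that each closed set $D-Q_n$ has empty interior. If it contained $y+\varepsilon\overline{\mathbb B}_Y$, then every unit $\lambda\in C^-$ would satisfy

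$$\varepsilon\le r\|A^*\lambda\|+\max_{q\in Q_n}|\lambda(q+y)|.$$

The span $V$ of a finite $\varepsilon/2$-net of $Q_n+y$ would then have $\sigma_V>0$, contrary to $\sigma_e=0$.

By Baire's theorem, there is $y\notin\bigcup_n(D-Q_n)$ with $\|y\|\le\delta$. Put $E:=\tilde f-f+y$. Then

$$F(x)+E(x)=A(x-x_0)+\tilde f(x)+y\notin C\qquad(x\in\mathbb B_r).$$

Since $\|E\|_\infty\le2\delta$ and $\operatorname{Lip}E\le5\omega$, Lemma 2.2 gives $\operatorname{rad}(x_0)\le5\omega$. Let $\omega\to0$. ∎

### 3.3. Hilbert spaces

Here the construction can be made sharp. It can also be carried out on a whole open set, on which $F'$ may vary widely.

**Theorem 3.4.** *Let $X$ and $Y$ be separable Hilbert spaces. Let $U\subseteq\Omega$ be open, and let $\ell\in(0,\infty)$ satisfy $\sigma_e(p)<\ell$ for all $p\in S\cap U$. Then for every $\delta>0$ there is $E\in C^1(U,Y)$ such that*

$$\|E(x)\|\le\delta,\qquad\|E'(x)\|\le\ell+\delta,\qquad F(x)+E(x)\notin C\qquad(x\in U).$$

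*Consequently, $\operatorname{rad}(x_0)\le\sigma_e$ in these spaces.*

*Proof.* The last assertion follows from the first by taking for $U$ a small ball and using Lemma 2.2. For the first, we may assume that $S\cap U\ne\emptyset$. Fix $0<\varepsilon<1/4$ and a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,1]$, $\psi=0$ on $[2,\infty)$, and $|\psi'|\le2$.

*Step 1: Localization.* Cover $U$ by $U\setminus S$ and the sets $\{x\in U:\|F'(x)-F'(p)\|<\varepsilon\}$, $p\in S\cap U$. Take a subordinate smooth, locally finite partition of unity $(\phi_i)_{i\ge1}$. Let $\mathcal I$ be the set of $i$ for which $\{\phi_i>0\}$ meets $S$. For $i\in\mathcal I$, choose $p_i\in S\cap U$ such that $A_i:=F'(p_i)$ is within $\varepsilon$ of $F'$ on $\{\phi_i>0\}$. Put

$$\chi_i:=1-\psi(2^{i+2}\phi_i),\qquad W:=\bigcup_{i\in\mathcal I}\{\phi_i>2^{-i-1}\}.$$

The open set $W$ contains $S\cap U$. At each of its points, $\chi_i=1$ for some $i\in\mathcal I$.

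Choose a $C^1$ function $\mu:U\to(0,1]$ with

$$\|\mu'\|\le1,\qquad\mu\sum_i\|\chi_i'\|\le1,\qquad\mu(x)\le\mathrm d(F(x),C)\quad(x\in U\setminus W).\tag{3.4}$$

Near each point, all small positive constants satisfy the last two conditions. So $\mu$ can be taken to be a countable sum of bump functions with sufficiently small positive coefficients.

*Step 2: Almost orthogonal multipliers.* Give each $n\ge1$ a label $i(n)\in\mathcal I$, using every label infinitely often. By (2.3), we can choose unit vectors $\lambda_n\in C^-$ inductively so that $\|A_{i(n)}^*\lambda_n\|<\ell$ and

$$|\langle\lambda_m,\lambda_n\rangle|+|\langle A_k^*\lambda_m,A_k^*\lambda_n\rangle|\le\varepsilon2^{-m-n}\qquad(m<n,\ k\in\mathcal I,\ k\le i(n)).\tag{3.5}$$

Define $J:Y\to l^2$ by $Jy:=(\langle\lambda_n,y\rangle)_n$. By (3.5), $J$ is bounded and $\|JJ^*-I\|\le\varepsilon$. So $J$ has a linear right inverse $R$ with $\|R\|\le(1-\varepsilon)^{-1/2}$. Put $g=(g_n):=JF$.

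For $x\in U$, let $N(x):=\{n:\phi_{i(n)}(x)>0\}$. If this set is nonempty, let $k$ be the least label occurring in it. For $n\in N(x)$ we have $\|A_k-A_{i(n)}\|\le2\varepsilon$, and hence $\|A_k^*\lambda_n\|\le\ell+2\varepsilon$. By (3.5), every $a\in l^2$ supported in $N(x)$ satisfies

$$\|A_k^*J^*a\|^2\le\big((\ell+2\varepsilon)^2+\varepsilon\big)\|a\|^2.$$

Replacing $A_k$ by $F'(x)$ and taking adjoints, we get

$$\big\|(g_n'(x)h)_{n\in N(x)}\big\|\le\ell_\varepsilon\|h\|,\qquad\ell_\varepsilon:=\sqrt{(\ell+2\varepsilon)^2+\varepsilon}+2\varepsilon.\tag{3.6}$$

*Step 3: Erasing the tails.* Put $\varrho_n:=\big(\sum_{m\ge n,\ i(m)=i(n)}g_m^2\big)^{1/2}$. For each label $i$ and each $c>0$,

$$\sum_{i(n)=i,\ \varrho_n<c}g_n^2\le c^2.\tag{3.7}$$

Choose integers $m_i\ge16\cdot4^i/\varepsilon^2$, and define

$$\psi_i(s):=\frac1{m_i}\sum_{j=1}^{m_i}\psi(2^{i+j}s/\varepsilon),\qquad\tau_n:=\chi_{i(n)}\,\psi_{i(n)}(\varrho_n/\mu)\,g_n.$$

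The function $\psi_i$ equals $1$ near $0$ and vanishes for $s\ge\varepsilon2^{-i}$. By (3.7), the vector $(\psi_i(\varrho_n/\mu)g_n)_{i(n)=i}$ has norm at most $\varepsilon2^{-i}\mu$. So $\tau:=(\tau_n)$ satisfies $\|\tau\|\le\varepsilon\mu$.

Near any point, only finitely many labels contribute to $\tau$. For each of them the continuous functions $\varrho_n$ decrease to zero, so all but finitely many of the factors $\psi_i(\varrho_n/\mu)$ equal $1$ on a common neighborhood. The remaining factors are $C^1$, because $\varrho_n^2$ is $C^1$ and $\psi_i$ is constant near $0$. Hence $\tau\in C^1(U,l^2)$.

The $j$th summand in $\psi_i$ varies only on $(\varepsilon2^{-i-j},\varepsilon2^{1-i-j})$. These intervals are disjoint, and on the $j$th one $|\psi_i'|\le2^{i+j+1}/(\varepsilon m_i)$. Thus (3.7) gives

$$\sum_{i(n)=i}\psi_i'(\varrho_n/\mu)^2\,\frac{g_n^2}{\mu^2}\le m_i\cdot\frac{16}{m_i^2}\le(\varepsilon2^{-i})^2.\tag{3.8}$$

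Let $\|h\|=1$. Only indices in $N(x)$ contribute to $\tau'(x)h$, and the product rule splits it into three parts.

- Differentiating $g_n$ gives a vector of norm at most $\ell_\varepsilon$, by (3.6).
- Differentiating $\chi_i$ gives a vector of norm at most $\varepsilon$, by (3.4).
- Where $\psi_i'(\varrho_n/\mu)\ne0$, we have $0<\varrho_n/\mu\le1$, so (3.4) and (3.6) give $|(\varrho_n/\mu)'h|\le(\ell_\varepsilon+1)/\mu$. By (3.8), the third part has norm at most $\varepsilon(\ell_\varepsilon+1)$.

Therefore $\|\tau'\|\le(1+\varepsilon)\ell_\varepsilon+2\varepsilon$.

*Step 4: The perturbation.* Fix a unit vector $a\in l^2$ with all $a_n>0$, and put $E:=R(\varepsilon\mu a-\tau)$. Then

$$\|E\|\le3\varepsilon\mu<\mu,\qquad\|E'\|\le(1-\varepsilon)^{-1/2}\big((1+\varepsilon)\ell_\varepsilon+3\varepsilon\big).$$

For small $\varepsilon$ these give the required bounds. If $x\notin W$, then $F(x)+E(x)\notin C$ by (3.4). If $x\in W$, choose $i\in\mathcal I$ with $\chi_i(x)=1$. For all large $n$ with label $i$ we have $\tau_n(x)=g_n(x)$, so

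$$\langle\lambda_n,F(x)+E(x)\rangle=\varepsilon\mu(x)a_n>0.$$

Since $\lambda_n\in C^-$, again $F(x)+E(x)\notin C$. ∎

## 4. Stability and its radius

### 4.1. Characterization of stable solutions

Every pair gives either a lower or an upper bound for the radius.

**Lemma 4.1.** *If $(P,v)$ is essential, then $\operatorname{rad}(x_0)\ge\sigma_V$ for $V:=PY+\mathbb Rv$.*

*Proof.* Let $0\le\ell<\sigma_V$, and apply Lemma 2.4. Given a small $r<\rho$, take $t$ from Definition 2.5. For $E\in\mathcal E_\ell$ with $\|E\|_\infty$ small, write

$$u(x,E)=e(x)+s(x)v,\qquad e(x):=Pu(x,E),$$

with $s:=0$ if $v=0$. Then $\|e\|_\infty\le t$ and $|s|\le t$. The continuous map $PF+e$ therefore has a zero $x\in M_t\cap\mathbb B_r$. At this point

$$F(x)+u(x,E)=\big((I-P)F(x)-tv\big)+(t+s(x))v\in C.$$

Hence $z(x,E)\in\mathcal S(E)$, and $\|z(x,E)-x_0\|\le r+\kappa\|E\|_\infty$. ∎

The next proof first flattens $PF$ near its zeros and then inserts a zero-free map of very small amplitude. For isolated zeros of vector fields, removal by $C^1$-small perturbations goes back to [15].

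**Lemma 4.2.** *If $(P,v)$ is not essential, then $\operatorname{rad}(x_0)\le c_P\|PA\|$. Here $c_P<\infty$ depends only on the normed space $PY$, and $c_P=1$ if $Y$ is a Hilbert space.*

*Proof.* Identify $PY$ with $\mathbb R^m$, using an orthonormal basis in the Hilbert case, and put $f:=PF$. For all small $r$ and every $t>0$, there is a continuous $g:\mathbb B_r\to\mathbb R^m$ which has no zero in $M_t$ and satisfies $|g_i-f_i|\le t$ for each $i$. Define

$$h_i(x):=\min\{1,\mathrm d(x,\{g_i\le0\})\}-\min\{1,\mathrm d(x,\{g_i\ge0\})\}.$$

This function is $2$-Lipschitz and has the same sign as $g_i$. Let $\pi_t$ be the coordinatewise projection onto $[-t,t]^m$, and put

$$E:=-\pi_t\circ f+th-tv.$$

Each coordinate of $P(F+E)=f-\pi_t\circ f+th$ has the same sign as the corresponding coordinate of $g$. Indeed, it equals $th_i$ where $|f_i|\le t$, and elsewhere $f_i$ and $g_i$ have the same sign.

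If $F(x)+E(x)\in C$, then applying $P$ gives $g(x)=0$, and applying $I-P$ gives $x\in M_t$. This is impossible. Finally, $\|E\|_\infty=O(t)$ and $\operatorname{Lip}E\le c_P\sup_{\mathbb B_r}\|PF'\|+O(t)$, since $\pi_t$ is nonexpansive in the Euclidean norm. Apply Lemma 2.2 and let $r\to0$. ∎

**Theorem 4.3.** *Assume (2.1), and suppose that*

$$\operatorname{ri}C\ne\emptyset,\quad\text{or}\quad X\text{ or }Y\text{ has an unconditional basis}.\tag{4.1}$$

*Then the following are equivalent:*

(i) *$x_0$ is stable;*

(ii) *$x_0$ has finite defect and every reduction is essential;*

(iii) *there is an essential reduction.*

*Assumption (4.1) is used only to deduce finite defect from (i).*

*Proof.* Assume (i). Propositions 3.2 and 3.3 give $\sigma_e>0$, so the defect is finite by Lemma 2.3. A reduction has $PA=0$, so it is essential by Lemma 4.2. This proves (ii). Lemma 2.6 shows that (ii) implies (iii). If $(P,v)$ is an essential reduction, then Lemmas 4.1 and 2.3 give $\operatorname{rad}(x_0)\ge\sigma_{PY+\mathbb Rv}>0$. ∎

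Suppose now that $K=\{0\}$, that $x_0$ is an isolated zero, and that $A$ is Fredholm. Let $P$ be a projection with kernel $AX$. Near $x_0$, the set $M:=\{(I-P)F=0\}$ is a manifold of dimension $\dim\ker A$. We call the Lyapunov–Schmidt map $\varphi:=PF|_M$ *homotopically nontrivial* if, for small coordinate balls $D\subseteq M$ about $x_0$, the map $\varphi|_{\partial D}$ has no continuous extension $D\to PY\setminus\{0\}$. This does not depend on $D$. When $\ker A=\{0\}$, it means that $A$ is invertible.

**Corollary 4.4.** *Let $X$ and $Y$ be arbitrary Banach spaces, let $K=\{0\}$, and let $x_0$ be an isolated zero of $F$. The following are equivalent:*

(i) *$x_0$ is stable;*

(ii) *$\mathcal S$ is lower semicontinuous at $(0,x_0)$ for the norm $\|E\|_\infty+\operatorname{Lip}E$;*

(iii) *$A$ is Fredholm and $\varphi$ is homotopically nontrivial.*

*Proof.* Clearly (i) implies (ii). We show next that (ii) forces $A$ to be Fredholm. Fix $r_0$ such that $x_0$ is the only zero in the closure of $\mathbb B_{r_0}$. For $b$ as in Lemma 3.1, put $\hat b(u,s):=s\,b(u/s)$ for $s>0$, and $\hat b(u,0):=0$. This map is $c_0$-Lipschitz in $u$ and $(2+3c_0)$-Lipschitz in $s$. For $r<r_0/3$, let $\mu(x):=\max\{0,r-\|x-x_0\|\}$.

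If $AX$ has infinite codimension, then $\sigma_e=0$, so (3.3) is available for every $\ell>0$. The perturbation $E:=-\hat b(JF,\ell\mu)$ vanishes outside $\mathbb B_r$ and leaves no zero in $\mathbb B_{r_0}$. Its Lipschitz norm tends to zero with $\ell$ and $r$. So (ii) fails.

If $\dim\ker A=\infty$, choose a system (3.1) in $\ker A$ and extend the functionals to $X$ with the same norm. The map

$$\theta(x):=x-\hat b(J(x-x_0),\mu(x))$$

omits $x_0$, maps $\mathbb B_r$ into $\mathbb B_{3r}$, and is the identity elsewhere. So $E:=F\circ\theta-F$ leaves no zero in $\mathbb B_{r_0}$. Since $A\circ\theta=A$, we have $E=(F-A)\circ\theta-(F-A)$. Its Lipschitz norm tends to zero with $r$, and again (ii) fails.

It remains to treat Fredholm $A$. After decreasing $r_0$, the map $F$ is proper on the closure of $\mathbb B_{r_0}$. Hence $\|F\|$ is bounded away from zero on $\mathbb B_{r_0}\setminus\mathbb B_r$ for each $r>0$. Under (ii), there is $\ell>0$ such that every uniformly small $E\in\mathcal E_\ell$ leaves a zero in $\mathbb B_{r_0}$. That zero must tend to $x_0$ as $\|E\|_\infty\to0$, which proves (i).

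Finally, $(P,0)$ is a reduction, and by Theorem 4.3 it suffices to show that it is essential exactly when $\varphi$ is nontrivial. If $\varphi$ is nontrivial, every map close to it is homotopic to it on $\partial D$ within $PY\setminus\{0\}$, and so vanishes somewhere in $D$. Otherwise, given $t$, choose $D$ on which $\|\varphi\|\le t/2$. Replace $\varphi$ on $D$ by a zero-free extension, truncated radially to norm at most $t/2$. Extending the change from $M$ by Tietze's theorem shows that the pair is not essential. ∎

For solutions that need not be isolated, we have the following necessary condition.

**Corollary 4.5.** *Let $X$ and $Y$ be separable Hilbert spaces. Suppose that $\mathcal S$ is lower semicontinuous at $(0,x_0)$ on the $C^1$ maps $X\to Y$, for the norm $\|E\|_\infty+\|E'\|_\infty$. Then every neighborhood of $x_0$ contains a point $x$ of finite defect with $F(x)\in C$.*

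*Proof.* Otherwise $\sigma_e(\cdot)=0$ on $S\cap\mathbb B_r$ for some $r$. Apply Theorem 3.4 on $\mathbb B_r$ with $\ell$ and $\delta$ arbitrarily small. Multiplication by a fixed smooth cutoff gives perturbations of arbitrarily small $C^1$ norm with no solution in $\mathbb B_{r/2}$. ∎

### 4.2. The exact radius

We begin with regular solutions.

**Theorem 4.6.** *Assume (2.1) and Robinson's condition $0\in\operatorname{int}(F(x_0)+AX-C)$. Then $\operatorname{rad}(x_0)\ge\sigma_e>0$. If $\operatorname{ri}C\ne\emptyset$, then also $\operatorname{rad}(x_0)\le c_0\sigma_e$. If $X$ and $Y$ are separable Hilbert spaces, then $\operatorname{rad}(x_0)=\sigma_e$.*

*Proof.* By Lemma 2.3, $\sigma_{\mathbb RF(x_0)}>0$. Apply Lemma 2.4 to this subspace, with $x=x_0$ and the constant perturbations $E\equiv-w$. For small $w$, the vector $F(x_0)+u$ is a nonnegative multiple of $F(x_0)$. We obtain a continuous map $w\mapsto x(w)$ near $0\in Y$ with $x(0)=x_0$ and $F(x(w))\in w+C$.

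Now let $V$ be any finite-dimensional subspace, let $0\le\ell<\sigma_V$, and take $z,u,\kappa$ from Lemma 2.4 for $V$. Fix a small $\eta>0$. If $E\in\mathcal E_\ell$ and $\kappa\|E\|_\infty\le\eta$, then $w\mapsto-u(x(w),E)$ maps $\eta\overline{\mathbb B}_V$ into itself. By Brouwer's theorem it has a fixed point $w$, and then $z(x(w),E)\in\mathcal S(E)$. This solution tends to $x_0$ as $\eta\to0$.

Hence $\operatorname{rad}(x_0)\ge\sigma_V$ for every $V$. The upper bounds are Proposition 3.2 and Theorem 3.4. ∎

For the general formula, let $X$ and $Y$ be separable Hilbert spaces. The equality constraints in (1.1) correspond to the subspace $Z:=C^\perp$. Put $s_0:=0$ and

$$s_k:=\inf\{\|A^*|_W\|:W\subseteq Z\text{ a subspace},\ \dim W=k\}\in[0,\infty],\qquad k\ge1.$$

The numbers $s_k^2$ are the min–max values of $H:=\Pi_ZAA^*|_Z$, where $\Pi_Z$ is the orthogonal projection. Since $Z\subseteq C^-$, Weyl's criterion and (2.3) show that $H$ has no essential spectrum below $\sigma_e^2$.

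Thus, for the indices $k\ge1$ with $s_k<\sigma_e$, there are orthonormal vectors $e_k\in Z$ with $He_k=s_k^2e_k$. Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_k\}$, with $P_0:=0$. Then

$$\|P_kA\|=s_k,\qquad\|A^*\lambda\|\ge s_{k+1}\|\lambda\|\quad(\lambda\in Z\cap\ker P_k),\tag{4.2}$$

where $\infty\cdot0:=0$. Finally, put $v:=\sum_j2^{-j}c_j$ for a dense sequence $(c_j)$ in $C\cap\overline{\mathbb B}_Y$. Every $\lambda\in C^-$ orthogonal to $v$ lies in $Z$.

**Theorem 4.7.** *Assume (2.1), with $X$ and $Y$ separable Hilbert spaces. If $(P_k,v)$ is essential for every $k\ge0$ with $s_k<\sigma_e$, then*

$$\operatorname{rad}(x_0)=\sigma_e.$$

*Otherwise, let $m$ be the least such index for which $(P_m,v)$ is not essential. Then*

$$\operatorname{rad}(x_0)=s_m.$$

*Proof.* Let $s_k<\sigma_e$ and $V_k:=P_kY+\mathbb Rv$. We claim that

$$\sigma_{V_k}\ge\min\{s_{k+1},\sigma_e\}.\tag{4.3}$$

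We may assume that $\sigma_{V_k}<\infty$. Take $(\lambda_n)$ as in (2.2), and pass to a subsequence with weak limit $\lambda$. Then $\lambda\in C^-$ and $\lambda\perp V_k$, so $\lambda\in Z\cap\ker P_k$. Because $\lambda\in Z$, the weakly null vectors $\nu_n:=\lambda_n-\lambda$ still belong to $C^-$. Moreover,

$$\|\nu_n\|^2\to1-\|\lambda\|^2,\qquad\|A^*\lambda_n\|^2=\|A^*\lambda\|^2+\|A^*\nu_n\|^2+o(1).$$

By (4.2) and (2.3),

$$\sigma_{V_k}^2\ge s_{k+1}^2\|\lambda\|^2+\sigma_e^2(1-\|\lambda\|^2),$$

which proves (4.3).

Suppose that $m$ exists. Lemma 4.2 gives $\operatorname{rad}(x_0)\le s_m$, which settles the case $m=0$. If $m\ge1$, then $(P_{m-1},v)$ is essential, and Lemma 4.1 with (4.3) gives the reverse inequality.

Suppose instead that all the pairs are essential. Theorem 3.4 gives $\operatorname{rad}(x_0)\le\sigma_e$, so we may assume that $\sigma_e>0$. By Lemma 4.1 and (4.3),

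$$\operatorname{rad}(x_0)\ge\min\{s_{k+1},\sigma_e\}\qquad\text{whenever }s_k<\sigma_e.$$

If there is a last such $k$, the right side equals $\sigma_e$ for that $k$. If there is none, then $(e_k)$ is a weakly null sequence in $C^-$, and $s_k\to\sigma_e$ by (2.3). ∎

*Remark 4.1.* We do not know whether (4.1) can be dropped from Theorem 4.3. Stability implies lower semicontinuity in the $C^2$ seminorm of [10], so Theorem 4.6 contains [10, Theorem 4.7(ii)] without reflexivity or the weak $\gamma$-condition. Our destroying perturbations need not be small in that seminorm. We claim no necessity for it, or for the range-restricted perturbation classes of [10].

We close with four examples.

*Example 4.1.* Let $X=Y=l^2$, let $K$ be the nonnegative cone, and let $F(x)=(a_nx_n)$ with $0<\inf a_n\le\sup a_n<\infty$. At $x_0=0$, Theorem 4.6 gives $\operatorname{rad}(0)=\liminf a_n$. In contrast, linear perturbations of norm arbitrarily close to $\inf a_n$ already destroy Robinson's condition.

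*Example 4.2.* Consider the systems $x_1^2-x_2^3=0$, $\pm x_2\ge0$ at the origin of $\mathbb R^2$. Robinson's condition fails for both. The projection onto the first component, with $v=0$, is a reduction. The function $x_1^2-x_2^3$ changes sign on each half-disk about $0$ in $\{x_2\ge0\}$, and it is nonnegative on $\{x_2\le0\}$. By Theorem 4.3, the origin is stable for the plus sign and not for the minus sign.

*Example 4.3.* The map $F(x)=x^3$ is a homeomorphism of $C[0,1]$. Its derivative at $0$ is not Fredholm, so by Corollary 4.4 the solution map of $F(x)=0$ is not lower semicontinuous there, even in the Lipschitz norm.

Isolation is needed in that corollary. For the equation $ty=0$ on $\mathbb R\times l^2$, the origin has infinite defect and so is not stable. It is, however, a limit of the regular zeros $(t,0)$, so $\mathcal S$ is lower semicontinuous there in the Lipschitz norm. This also shows that Corollary 4.5 cannot assert finite defect at $x_0$ itself.

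*Example 4.4.* Let $\alpha:\mathbb S^{p-1}\to\mathbb S^{q-1}$ be smooth and not null-homotopic, and let $0<a_1<\dots<a_n$ with $n\ge2$. Take $K=\{0\}$ and

$$F(y,\xi):=\big(\|y\|^3\alpha(y/\|y\|),\ a_1\xi_1,\dots,a_n\xi_n\big),\qquad(y,\xi)\in\mathbb R^p\times\mathbb R^n,$$

with first component $0$ at $y=0$. At the origin we have $\sigma_e=\infty$, $s_1=\dots=s_q=0$, and $s_{q+j}=a_j$. The radius is positive by Corollary 4.4.

The reduced map for $P_{q+j}$ has an isolated zero, and its homotopy class is the $j$-fold suspension of $\alpha$. As in the proof of Corollary 4.4, the pair is essential exactly when this class is nonzero. By Theorem 4.7, $\operatorname{rad}(0)=a_j$ for the least $j\le n$ at which the suspension vanishes, and $\operatorname{rad}(0)=\infty$ if there is no such $j$. The computations in [17, Chapter V] give three cases.

- The Hopf map in $\pi_3(\mathbb S^2)$ survives every suspension, so the radius is $\infty$.
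- Twice the Hopf map vanishes after one suspension, so the radius is $a_1$.
- The generator of $\pi_7(\mathbb S^3)$ survives one suspension and vanishes after two, so the radius is $a_2$.

The first two systems have the same first and second derivatives at the origin.

## REFERENCES

[1] Y. Benyamini and Y. Sternfeld, *Spheres in infinite-dimensional normed spaces are Lipschitz contractible*, Proc. Amer. Math. Soc., 88 (1983), pp. 439–445.

[2] M. S. Berger and E. Podolak, *On nonlinear Fredholm operator equations*, Bull. Amer. Math. Soc., 80 (1974), pp. 861–864.

[3] A. L. Dontchev, *A local selection theorem for metrically regular mappings*, J. Convex Anal., 11 (2004), pp. 81–94.

[4] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, and J. V. Outrata, *The radius of metric subregularity*, Set-Valued Var. Anal., 28 (2020), pp. 451–473.

[5] A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

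[6] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM, 62 (2015), article 26.

[7] M. Furi, M. Martelli, and A. Vignoli, *On the solvability of nonlinear operator equations in normed spaces*, Ann. Mat. Pura Appl., 124 (1980), pp. 321–343.

[8] M. A. Goberna, M. A. López, and M. Todorov, *Stability theory for linear inequality systems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 730–743.

[9] A. S. Lewis, *Ill-conditioned convex processes and conic linear systems*, Math. Oper. Res., 24 (1999), pp. 829–834.

[10] C. Li and K. F. Ng, *Quantitative analysis for perturbed abstract inequality systems in Banach spaces*, SIAM J. Optim., 28 (2018), pp. 2872–2901.

[11] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., 93 (1985), pp. 633–639.

[12] L. Nirenberg, *Topics in Nonlinear Functional Analysis*, Courant Institute, New York, 1974.

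[13] S. M. Robinson, *Stability theory for systems of inequalities. Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[14] T. Roubal, *Anisotropic higher-order semiregularity of degenerate generalized equations*, preprint, arXiv:2607.29114, 2026.

[15] C. P. Simon and C. J. Titus, *Removing index-zero singularities with $C^1$ perturbations*, in Dynamical Systems, Warwick 1974, Lecture Notes in Math. 468, Springer, Berlin, 1975.

[16] E. U. Tarafdar and H. B. Thompson, *On the solvability of nonlinear noncompact operator equations*, J. Austral. Math. Soc. Ser. A, 43 (1987), pp. 103–126.

[17] H. Toda, *Composition Methods in Homotopy Groups of Spheres*, Ann. of Math. Stud. 49, Princeton University Press, Princeton, NJ, 1962.
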